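# Spectral Bias on Real-World Data Without Mercer's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression (KRR) and Gaussian process regression (GPR) learn some features from far fewer samples than others. Lavie and Ringel quantified this bias on arbitrary training sets, bounding the cross-dataset learnability of a feature in terms of its eigenvalue on an auxiliary measure. Their proof expands the kernel in all its eigenfunctions using Mercer's theorem. Here we prove the same bound in three lines, from one eigenvalue equation and the Cauchy–Schwarz inequality in $\mathbb R^P$. The argument has no infinite series, orthogonality relation or passage to a limit. We also show that the two estimates it retains are themselves consequences of the theorem.

## 1 Introduction

KRR and GPR share a predictor, which also describes very wide neural networks in suitable training regimes (Rasmussen & Williams, 2006; Jacot et al., 2018). Its preference for some targets over others, known as spectral bias, is usually read off from the spectrum of the kernel on the data distribution (Canatar et al., 2021; Simon et al., 2023). For real data, that spectrum is hard to obtain.

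Lavie & Ringel (2024) avoid this obstacle by training on the real data and testing on an auxiliary measure $q$, on which symmetry makes the spectrum accessible. Their main theorem bounds the learned fraction of an eigenfunction $\phi$ by $\lambda P/\sigma^2$ times a normalization factor. Here $\lambda$ is the eigenvalue on $q$, $P$ is the number of samples and $\sigma^2$ is the ridge. The central step of their proof carries information from $q$ to the training set through the Mercer expansion of the kernel.

In this work, we show that no expansion is needed. The predictor is a finite sum $\hat f_D=\sum_\mu\alpha_\mu k(\cdot,x_\mu)$, and the definition of an eigenfunction already says what each summand gives when integrated against $\phi$. Writing $\boldsymbol\phi$ and $\mathbf y$ for the values of the feature and the target on the training set, the whole argument is

$$
\big|\mathbb E_q[\phi\hat f_D]\big|
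=\lambda\,|\boldsymbol\phi\cdot\boldsymbol\alpha|
\le\lambda\,\|\boldsymbol\phi\|\,\|\boldsymbol\alpha\|
\le\frac{\lambda}{\sigma^2}\,\|\boldsymbol\phi\|\,\|\mathbf y\|. \tag{1}
$$

**The contributions of this paper are:**

- We prove the Lavie–Ringel bound at full strength, using a single eigenpair and finite sums.
- We show that the theorem implies both inequalities in Eq. (1), so these steps ask for nothing beyond what the theorem contains.
- We use the equality in Eq. (1) to control the slack in the bound by the training error, when the target is an eigenfunction.

### 1.1 Related Works

*Learnability & spectral bias.* The closest work is Lavie & Ringel (2024). Cross-dataset learnability, Theorem 3.1 and Corollary 3.2 are theirs, and theirs is the only earlier proof of the theorem that we know. The two inequalities in Eq. (1) also appear in that proof. Our simplification lies in how the equality is reached. Simon et al. (2023) studied learnability on a single measure, also working in a Mercer basis. More recently, Karkada et al. (2026) predicted learning curves on real data by approximating the eigensystem of the data distribution itself.

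*Kernel expansions & dual variables.* Mercer's theorem (Mercer, 1909) rests on the spectral theory of compact operators and a further argument for pointwise convergence. Extending it to general domains and kernels takes care (Steinwart & Scovel, 2012). The facts we use in its place are classical. That the coefficient of $k(\cdot,x)$ along $\phi$ equals $\lambda\phi(x)$ is a standard step in proofs of Mercer's theorem, and it underlies the extension formula of Nyström (1930). The finite representation of the predictor goes back to Kimeldorf & Wahba (1970). Its coefficients are proportional to the training residuals, as is familiar from the dual form of ridge regression (Saunders et al., 1998).

## 2 Cross-Dataset Learnability

This section fixes notation and recalls the definitions of Lavie & Ringel (2024).

Let $k$ be a real, symmetric, positive semidefinite kernel, let $\sigma^2>0$, and let $D=\{(x_\mu,y(x_\mu))\}_{\mu=1}^P$ be any dataset. Its points need not be random or distinct. We write $\mathbb E_D[g]=P^{-1}\sum_\mu g(x_\mu)$ and $\mathbf g=(g(x_\mu))_{\mu=1}^P$, so that the Euclidean norm satisfies $\|\mathbf g\|^2=P\,\mathbb E_D[g^2]$. With $K_{\mu\nu}=k(x_\mu,x_\nu)$, the KRR/GPR predictor is

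$$
\hat f_D(x)=\sum_{\mu=1}^P\alpha_\mu\,k(x,x_\mu),
\qquad (K+\sigma^2I)\boldsymbol\alpha=\mathbf y. \tag{2}
$$

Let $q$ be a probability measure on the inputs. As in Eq. (3) of Lavie & Ringel (2024), an *eigenpair* on $q$ is a number $\lambda\ge0$ and a function $\phi$, normalized by $\mathbb E_q[\phi^2]=1$, such that

$$
\hat K_q\phi(x):=\mathbb E_{x'\sim q}[k(x,x')\phi(x')]=\lambda\phi(x),
\qquad x\in\operatorname{supp}q. \tag{3}
$$

The *cross-dataset learnability* of $\phi$ is

$$
\mathcal L^{D,q}:=\frac{\mathbb E_q[\phi\hat f_D]}{\mathbb E_q[\phi y]}, \tag{4}
$$

defined whenever the denominator is finite and nonzero.

### 2.1 Interpreting the Eigenvalue Equation

Eq. (3) is a pointwise statement. Some pointwise convention is unavoidable, because the theorem evaluates $\phi$ on a finite set that may have $q$-measure zero.

This convention covers the classical Mercer setting, in which the support is compact and $k$ and $\phi$ are continuous. There, both sides of Eq. (3) are continuous in $x$, so equality almost everywhere gives equality on the whole support. This includes the case $\lambda=0$. The proof below uses only Eq. (3) and makes no continuity or compactness assumption.

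## 3 A Bound on Cross-Dataset Learnability from a Single Eigenpair

**Theorem 3.1** (Lavie & Ringel, 2024, Theorem 3.1). *Let $(\lambda,\phi)$ be any eigenpair of $k$ on $q$ for which Eq. (4) is defined. If $x_1,\dots,x_P\in\operatorname{supp}q$, then*

$$
\mathcal L^{D,q}\le\big|\mathcal L^{D,q}\big|
\le\frac{\lambda P}{\sigma^2}\,
\frac{\sqrt{\mathbb E_D[\phi^2]\,\mathbb E_D[y^2]}}{\big|\mathbb E_q[\phi y]\big|}. \tag{5}
$$

Appendix A contains the proof. Solving Eq. (5) for $P$ turns it into a statement about sample complexity.

**Corollary 3.2** (Lavie & Ringel, 2024, Corollary 3.2). *In the setting of Theorem 3.1, if $\mathcal L^{D,q}=1-\epsilon>0$, then*

$$
P\ge\frac{\sigma^2(1-\epsilon)}{\lambda}\,
\frac{\big|\mathbb E_q[\phi y]\big|}{\sqrt{\mathbb E_D[\phi^2]\,\mathbb E_D[y^2]}}. \tag{6}
$$

The denominators are nonzero because $\mathcal L^{D,q}>0$ forces the right side of Eq. (5) to be positive.

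### 3.1 What Is Removed & What Remains

The two proofs compare as follows.

| Step | Lavie & Ringel (2024) | Appendix A |
|---|---|---|
| Relating $q$ to $D$ | Mercer's theorem, with all eigenpairs | Definition (3), with one eigenpair |
| Integrating against $\phi$ | Termwise integration of an infinite series | Linearity over $P$ terms |
| Isolating the feature | Orthonormality of the eigenfunctions | Not needed |
| Bounding the result | Cauchy–Schwarz, and contractivity of $(I+K/\sigma^2)^{-1}$ | Cauchy–Schwarz, and the same contractivity proved by expanding a square |

Every appeal to infinite-dimensional analysis has been removed. The last row is the matrix inequality

$$
\big|\mathbf u\cdot(K+\sigma^2I)^{-1}\mathbf v\big|\le\sigma^{-2}\,\|\mathbf u\|\,\|\mathbf v\|. \tag{7}
$$

One might hope to get by with less, since $\mathbf u=\boldsymbol\phi$ comes from an eigenfunction of the same kernel that produced $K$. The next result shows that the theorem contains all of Eq. (7).

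**Proposition 3.3.** *Theorem 3.1, even restricted to uniform measures on finite sets, implies Eq. (7) for every positive semidefinite $P\times P$ matrix $K$ and all $\mathbf u,\mathbf v\in\mathbb R^P$.*

The construction, given in Appendix B, adds one point to the training inputs. Taking $K=0$ in Eq. (7) gives the Cauchy–Schwarz inequality. Taking $\mathbf u=\boldsymbol\alpha$ and $\mathbf v=\mathbf y$ gives $\sigma^2\|\boldsymbol\alpha\|\le\|\mathbf y\|$. Thus any proof of the theorem also yields both inequalities in Eq. (1).

## 4 Vignettes

We give two further uses of the argument. Neither is needed for Theorem 3.1.

### 4.1 Training Error & Tightness of the Bound

Let $r=y-\hat f_D$ be the residual. Eq. (2) says that $\mathbf r=\sigma^2\boldsymbol\alpha$, so the first line of the proof, Eq. (10) below, can be written as

$$
\mathcal L^{D,q}=\frac{\lambda P}{\sigma^2}\,\frac{\mathbb E_D[\phi\,r]}{\mathbb E_q[\phi\,y]}. \tag{8}
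$$

The factor $\lambda P/\sigma^2$ is therefore exact. All the slack in the bound on $|\mathcal L^{D,q}|$ comes from estimating the correlation between the feature and the training residual.

Lavie & Ringel (2024) ask for a guarantee of tightness. Eq. (8) supplies one for the eigenfunction targets used in their experiments. Let $y=\phi$ with $\mathbf y\ne0$. Let $B=\lambda\|\mathbf y\|^2/\sigma^2$ be the right side of Eq. (5), and let $\tau=\|\mathbf r\|^2/\|\mathbf y\|^2$ be the relative training error. Since $\mathbf y=\mathbf r+K\boldsymbol\alpha$,

$$
\|\mathbf r\|^2\le\|\mathbf r\|^2+\sigma^2\,\boldsymbol\alpha\cdot K\boldsymbol\alpha
=\mathbf y\cdot\mathbf r\le\|\mathbf y\|\,\|\mathbf r\|.
$$

Multiplying by $\lambda/\sigma^2$ and using Eq. (8) gives

$$
\tau B\le\mathcal L^{D,q}\le\sqrt\tau\,B.
$$

On every such dataset, the bound is accurate to a constant factor as long as the relative training error stays bounded away from zero.

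### 4.2 Multi-Spectral Features & Vector Outputs

Let $g$ be any function for which the $P$ integrals $\hat K_qg(x_\mu)$ converge absolutely. Linearity gives $\mathbb E_q[g\hat f_D]=\sum_\mu\alpha_\mu\hat K_qg(x_\mu)$. The last two lines of Appendix A then give

$$
\big|\mathbb E_q[g\hat f_D]\big|
\le\frac{P}{\sigma^2}\sqrt{\mathbb E_D\big[(\hat K_qg)^2\big]\,\mathbb E_D[y^2]}. \tag{9}
$$

This is a basis-free form of the first estimate in Appendix D of Lavie & Ringel (2024). It requires neither a support condition nor the existence of an eigenfunction.

Their application to copying heads involves vector outputs. For outputs in $\mathbb R^m$, the kernel is matrix-valued with $k(x,x')^\top=k(x',x)$, and $K$ is a positive semidefinite block matrix. Appendix A applies in $\mathbb R^{mP}$, with products of outputs read as dot products.

## 5 Outlook

The cross-dataset bound rests on two facts: the Gram matrix is positive semidefinite, and one eigenvalue equation holds at the $P$ training inputs. To apply it to a new kernel or measure, one need not check that a Mercer expansion exists.

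The bound remains uninformative as $\sigma^2\to0$. By Eq. (8), the question of an effective ridge, raised by Lavie & Ringel (2024), amounts to estimating $\sigma^{-2}\mathbb E_D[\phi r]$ in that limit. We leave this question open.

## A Proof of the Main Theorem

Integrate the finite sum in Eq. (2) against $\phi$. By the symmetry of $k$ and Eq. (3) at each $x_\mu\in\operatorname{supp}q$,

$$
\mathbb E_q[\phi\hat f_D]
=\sum_{\mu=1}^P\alpha_\mu\,\mathbb E_{x\sim q}[k(x_\mu,x)\phi(x)]
=\lambda\,\boldsymbol\phi\cdot\boldsymbol\alpha. \tag{10}
$$

Since $\mathbf y=K\boldsymbol\alpha+\sigma^2\boldsymbol\alpha$ and $K$ is positive semidefinite,

$$
\|\mathbf y\|^2
=\|K\boldsymbol\alpha\|^2+2\sigma^2\,\boldsymbol\alpha\cdot K\boldsymbol\alpha+\sigma^4\|\boldsymbol\alpha\|^2
\ge\sigma^4\|\boldsymbol\alpha\|^2. \tag{11}
$$

By the Cauchy–Schwarz inequality,

$$
\big|\mathbb E_q[\phi\hat f_D]\big|
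\le\lambda\|\boldsymbol\phi\|\,\|\boldsymbol\alpha\|
\le\frac{\lambda}{\sigma^2}\|\boldsymbol\phi\|\,\|\mathbf y\|
=\frac{\lambda P}{\sigma^2}\sqrt{\mathbb E_D[\phi^2]\,\mathbb E_D[y^2]}. \tag{12}
$$

Dividing by $|\mathbb E_q[\phi y]|$ gives Eq. (5). $\blacksquare$

## B Proof of Proposition 3.3

Both sides of Eq. (7) are continuous in $K$ and $\mathbf u$, so we may assume that $K$ is positive definite and $\mathbf u\ne0$. Choose a basis $z_1,\dots,z_P$ of $\mathbb R^P$ with Gram matrix $K$, and let $w\ne0$ solve $w\cdot z_\mu=u_\mu$ for all $\mu$. Set

$$
\Lambda=\frac{1+\|\mathbf u\|^2}{\|w\|^2},
\qquad z_0=\Lambda w-\sum_{\mu=1}^Pu_\mu z_\mu .
$$

Then $w\cdot z_0=1$, and hence $\sum_{j=0}^P(w\cdot z_j)\,z_j=\Lambda w$.

Take $q$ uniform on $\{0,1,\dots,P\}$ and $k(j,l)=z_j\cdot z_l$. The last identity shows that $\phi(j)=c\,w\cdot z_j$ is an eigenfunction with eigenvalue $\lambda=\Lambda/(P+1)>0$, where $c>0$ is the normalizing constant.

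Train on the inputs $1,\dots,P$ with labels $\mathbf v$. The Gram matrix is $K$, and $\boldsymbol\phi=c\,\mathbf u$. Since $\phi(0)=c\ne0$, we can choose the remaining value $y(0)$ so that $\mathbb E_q[\phi y]=1$. By the identity in Eq. (10), the conclusion of Theorem 3.1 now reads

$$
\lambda c\,\big|\mathbf u\cdot(K+\sigma^2I)^{-1}\mathbf v\big|
\le\lambda c\,\sigma^{-2}\,\|\mathbf u\|\,\|\mathbf v\|.
$$

Cancelling $\lambda c$ gives Eq. (7). $\blacksquare$
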